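# Bicriteria Online Matching: A Short Greedy Proof of the Weight–Cardinality Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korula, Mirrokni and Zadimoghaddam showed that, in online matching with free disposal, one randomized algorithm can obtain expected fractions $p(1-e^{-1/p})$ of the maximum weight and $(1-p)(1-e^{-1/(1-p)})$ of the maximum cardinality, for any $0<p<1$, in the limit of large capacities. Their argument combines a primal-dual analysis with a concentration argument for an instance with reduced capacities.

We give a short, self-contained proof of this theorem, including their bounds for finite capacities. We write the weight in each bin as a sum of two parts and run the greedy algorithm on the first part. One use of the rearrangement inequality shows that the second part pays for what greedy misses. The proof needs no linear program, tail bound, integral or rounding step.

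## 1 Introduction

For online matching with free disposal, the greedy algorithm is $1/2$-competitive, and the proof takes a few lines. Better ratios are usually proved by the primal-dual method. One example is the main theorem of Korula, Mirrokni and Zadimoghaddam [9], which trades off the weight of an allocation against its cardinality. In display advertising, these objectives measure the quality and the number of the impressions delivered. In this paper, we show that the few-line greedy argument already proves their theorem, once it is applied to a suitable part of the objective.

**Problem Formulation.** We use the model of [9]. Each bin $a$ in a finite set $A$ has an integer capacity $n(a)\ge 1$, and we write $d=\min_a n(a)$. A finite sequence of items, fixed in advance, is presented online. Item $i$ comes with a set $S_i$ of eligible bins and a weight $w_{ia}\ge 0$ for each $a\in S_i$. It must at once be placed in an eligible bin or discarded.

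Disposal is free: a bin may receive any number of items, but only its $n(a)$ heaviest items count. The *weight* of an allocation is the total weight of the items that count, and its *cardinality* is their number. Let $W_{\rm opt}$ and $C_{\rm opt}$ be the offline maxima of these two objectives, each optimized separately. An algorithm is an $(\alpha,\beta)$-approximation if its expected weight is at least $\alpha W_{\rm opt}$ and its expected cardinality is at least $\beta C_{\rm opt}$.

**Results and Techniques.** For $0<p\le 1$ and an integer $n\ge1$, put
$$\rho_p(n)=1-\Big(1+\frac1{pn}\Big)^{-n}.$$
For $c>0$, the sequence $(1+c/n)^n$ increases to $e^c$. Hence $\rho_p(n)$ increases with $n$ and tends to $1-e^{-1/p}$. We prove the following statement, which is Theorem 1 of [9] together with the finite bounds in Lemma 3 and Corollary 1 of that paper.

**Theorem 1.** *Let $0<p<1$. Bicriteria online matching with free disposal has a randomized online algorithm that is a*
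$$\big(\,p\,\rho_p(d),\ (1-p)\,\rho_{1-p}(d)\,\big)\text{-approximation}$$
*on every instance with minimum capacity $d$. As $d\to\infty$, these ratios tend to*
$$\big(\,p(1-e^{-1/p}),\ (1-p)(1-e^{-1/(1-p)})\,\big).$$

As in [9], each item is routed at random to one of two subroutines, one for each objective. The difficulty is to analyze a subroutine that sees each item only with probability $p$. The argument outlined in [9] has two stages. First, the sampled items contain a solution of expected weight nearly $pW_{\rm opt}$ even if each capacity is cut to $p\,n(a)$; this is a concentration statement, with an error term. Second, the primal-dual analysis of Feldman *et al.* [4] is extended to exploit the spare capacity.

We need neither stage. We split the weight of the subroutine's allocation as $\Phi+\Psi$ and place each item so as to increase $\Phi$ the most. Each edge of the optimum is then charged to an available increase of $\Phi$ and to a share of $\Psi$ (Lemma 1). Adding up the charges gives the theorem (Lemma 2), with no error terms. Section 2 contains the entire proof. Section 3, which the theorem does not need, observes that the same proof covers the original subroutine of [9].

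The hardness results of [9], and its separate RANKING-based cardinality bound for unit capacities, are not reproved here.

**Related Work.** The ratio $1-1/e$ for online matching is due to Karp, Vazirani and Vazirani [7], and the ratio $\rho_1(n)$ for unweighted bins of capacity $n$ to Kalyanasundaram and Pruhs [6]. Following work on AdWords [11,1], Feldman *et al.* [4] introduced free disposal and obtained $1-1/e$ for edge weights and large capacities. Their prices are exponentially weighted averages of the sorted weights in a bin. Esfandiari, Korula and Mirrokni [3] extended the random routing of [9] to other pairs of objectives, including submodular ones.

The single-objective ratio $1-1/e$ has several later proofs. Devanur *et al.* [2] give a primal-dual analysis that integrates over weight levels. Niazadeh and Udwani [12] present a version in which the dual comes from the optimality conditions of a regularized convex program. Patton [13] runs continuous greedy on an auxiliary objective and analyzes it by Fenchel duality. Kesselheim *et al.* [8] use minimax and a martingale inequality. These analyses correspond to $p=1$, and the last three are for divisible items.

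Patton's approach is the closest to ours, and the idea of being greedy for an auxiliary objective should be credited there. For $p=1$ and large capacities, our $\Phi$ approaches a constant multiple of Patton's auxiliary function for this problem, and the split into $\Phi$ and $\Psi$ plays the role of the "balanced" condition in [13]. The geometric coefficients, and the device of shifting the sorted weights by one rank, come from the prices of [4,9] and their analysis. The final summation is the classical analysis of greedy [5,10], which Lemma 4 of [9] adapts to sampled items and unit capacities. Our contribution is the proof assembled from these ideas: an exact discrete split for which one rearrangement handles indivisible items, every capacity and every sampling rate.

## 2 Algorithm for All Capacities

The algorithm `Alg` tosses an independent coin for each item. With probability $p$ the item goes to the subroutine WeightAlg, and otherwise it goes to CardinalityAlg. The chosen subroutine decides where the item is placed. Each subroutine records its own placements and ignores those of the other.

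Under free disposal, adding items to a bin lowers neither its weight nor its cardinality. This gives the following.

**Proposition 1.** *The weight of* `Alg` *is at least that of* WeightAlg*'s placements alone, and the cardinality of* `Alg` *is at least that of* CardinalityAlg*'s placements alone.*

We next define the split that guides WeightAlg.

**Definition 1 (Splitting the Weight).** *For a bin $a$, write $n=n(a)$ and $q=pn/(pn+1)$. Let $x_1\le\dots\le x_n$ be the $n$ largest weights that* WeightAlg *has placed in $a$ so far, filling up with zeros if there are fewer than $n$. Set*
$$\Phi_a=\sum_{j=1}^n(1-q^j)\,x_j,\qquad \Psi_a=\sum_{j=1}^n q^j\,x_j .$$

Thus $\Phi_a+\Psi_a$ is the weight that WeightAlg obtains from bin $a$. No $x_j$ ever decreases, so neither does $\Phi_a$ or $\Psi_a$.

> **WeightAlg.** Place each item received in an eligible bin $a$ for which $\Phi_a$ increases the most. Break ties in a fixed order, and discard the item if it has no eligible bin.

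We use the rearrangement inequality: if $c_0\le\dots\le c_n$, then the sum $\sum_j c_jy_j$ is maximized, over all orderings of the numbers $y_j$, by the nondecreasing ordering. (If $j<k$ and $y_j>y_k$, swapping the two adds $(c_k-c_j)(y_j-y_k)\ge0$ to the sum.)

**Lemma 1.** *Placing an item of weight $w$ in a bin $a$ of capacity $n$ increases $\Phi_a$ by at least*
$$\rho_p(n)\,w-\frac{\Psi_a}{pn},$$
*where $\Psi_a$ is evaluated before the placement.*

*Proof.* Sort $x_1,\dots,x_n,w$ as $y_0\le\dots\le y_n$. The new value of $\Phi_a$ is $\sum_{j=0}^n(1-q^j)y_j$, because the weight $y_0$ that does not count has coefficient $1-q^0=0$. The coefficients increase with $j$, so comparing with the ordering $x_1,\dots,x_n,w$ gives
$$\sum_{j=0}^n(1-q^j)\,y_j\ \ge\ \sum_{j=1}^n(1-q^{j-1})\,x_j+(1-q^n)\,w\ =\ \Phi_a-\frac{\Psi_a}{pn}+\rho_p(n)\,w .$$
The equality uses $q^{j-1}=q^j+q^j/(pn)$ and $1-q^n=\rho_p(n)$. ∎

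**Lemma 2.** *The expected weight of* WeightAlg *is at least $p\,\rho_p(d)\,W_{\rm opt}$.*

*Proof.* In this proof $\Phi_a$ and $\Psi_a$ denote final values, and $\Phi$ and $\Psi$ are their sums over all bins.

For *every* item $i$, whichever subroutine receives it, let $g_i\ge0$ be the increase that WeightAlg would achieve if it received $i$. This number is determined by the coins of earlier items, so it is independent of the coin of $i$. Since $\Phi$ is the sum of $g_i$ over the items that WeightAlg does receive,
$$\mathbb E[\Phi]=p\sum_i\mathbb E[g_i].\tag{1}$$

Fix an allocation of weight $W_{\rm opt}$ with at most $n(a)$ items in each bin $a$. If it puts $i$ in $a$, then $a$ was one of WeightAlg's options for $i$. We have $\rho_p(n(a))\ge\rho_p(d)$, and the final value $\Psi_a$ is at least its value when $i$ arrived. Lemma 1 therefore gives
$$\rho_p(d)\,w_{ia}\ \le\ g_i+\frac{\Psi_a}{p\,n(a)}.\tag{2}$$

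Sum (2) over the pairs $(i,a)$ of the fixed allocation. Each item occurs at most once and each bin $a$ at most $n(a)$ times, so $\rho_p(d)\,W_{\rm opt}\le\sum_i g_i+\Psi/p$. Multiplying by $p$, taking expectations and using (1), we get
$$p\,\rho_p(d)\,W_{\rm opt}\ \le\ \mathbb E[\Phi+\Psi].$$
The right-hand side is the expected weight of WeightAlg. ∎

The proof also explains the coefficients. Suppose that $\Phi_a=\sum_j c_jx_j$, with $c_0=0$. The shift in Lemma 1 costs $(c_j-c_{j-1})x_j$ at rank $j$, and the sampled items of the optimum charge this cost to the bin at most $pn$ times in expectation. For $\Phi_a$ and $pn$ such charges to add up to the weight in the bin, we need $c_j+pn(c_j-c_{j-1})=1$. The solution is $c_j=1-q^j$.

CardinalityAlg is the same procedure, run with $1-p$ in place of $p$ and with weight $1$ on every eligible pair. Under these weights, the weight of any allocation equals its cardinality. Lemma 2 thus yields the second guarantee.

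**Corollary 1.** *The expected cardinality of* CardinalityAlg *is at least $(1-p)\,\rho_{1-p}(d)\,C_{\rm opt}$.*

Proposition 1, Lemma 2 and Corollary 1 together prove Theorem 1.

## 3 Algorithm with Exponential Weighting

The subroutine of [9] uses prices instead of a greedy rule. In our notation, the price of a bin $a$ of capacity $n$ is
$$\beta_a=\frac{\sum_{j=1}^n q^{\,j-n}x_j}{pn\,(q^{-n}-1)}=\frac{\Psi_a}{pn\,\rho_p(n)} .$$
An item $i$ goes to an eligible bin maximizing $w_{ia}-\beta_a$, and is discarded if no eligible bin makes this difference nonnegative. Our argument also proves Lemma 3 of [9], which concerns this rule.

**Corollary 2.** *Lemma 2 remains true if* WeightAlg *follows the price rule above.*

*Proof.* For every item $i$, using the prices at its arrival, redefine
$$g_i=\rho_p(d)\cdot\max\big(\{0\}\cup\{w_{ia}-\beta_a: a\in S_i\}\big).$$
Again $g_i$ is independent of the coin of $i$. If the rule places $i$ in $a$, then by Lemma 1 it increases $\Phi_a$ by at least $\rho_p(n(a))(w_{ia}-\beta_a)\ge g_i$. If it discards $i$, then $g_i=0$. Hence (1) holds with "$\ge$" in place of "$=$", which is the direction we used.

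For $a\in S_i$ we have $\rho_p(d)w_{ia}\le g_i+\rho_p(d)\beta_a$, and the last term is at most the final value of $\Psi_a/(p\,n(a))$. So (2) holds too, and the rest of the proof of Lemma 2 is unchanged. ∎
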